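# Reformulation of the Dual in Semi-Definite and Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual of a linear or semi-definite program is a program of the same kind. We ask whether this holds for semi-definite and semi-infinite programs (SDSIP) with analytic data on a compact interval and a Slater point. A reformulation may use auxiliary variables and a semidefinite constraint of any size, but its data must be definable in an o-minimal structure. Let $\mu$ be the largest order of a zero of a nonzero function in the closed cone generated by the feasible slack functions. We prove that the dual has an exact reformulation whose constraints are indexed by $\lfloor \min\{\mu,N\}/2\rfloor$ real parameters, where $N$ is the dimension of the matrix variable. If some entry of the data is not an algebraic function, then this number is optimal after almost every polynomial perturbation, even when parametrized matrix inequalities are allowed. For such generic problems with matrices of order at least three, the dual is again an (SDSIP) if and only if $\mu\le 3$.

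**Keywords:** Duality, semi-definite program, semi-infinite program, lift, moment cone.

## 1 Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, with $A\bullet X=\operatorname{tr}AX$, and put $N=n(n+1)/2$. Li, Yang and Teo [11] studied the problem (SDSIP),

$$\inf\ C\bullet X\quad\text{s.t.}\quad A(t)\bullet X\ge b(t),\ t\in B,\quad X\succeq 0,\tag{1}$$

where $B\subset R$ is compact. Its Lagrangian dual (DSDSIP) is

$$\sup\ \sum_{t\in B}y(t)b(t)\quad\text{s.t.}\quad \sum_{t\in B}y(t)A(t)+Z=C,\quad Z\succeq 0,\tag{2}$$

where $y$ is nonnegative and finitely supported.

Problem (2) has infinitely many variables. Can it be rewritten, for all $C$ at once, as a problem of the form (1)? If not, how many real parameters are needed in place of the single parameter $t$? The question is made precise in Section 2. The following examples, justified in Sections 3 and 4, show the range of answers.

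**Example 1.1** If $A(t)$ and $b(t)$ are polynomials on an interval and the Slater condition holds, the dual is an ordinary semi-definite program. No parameter is needed. This is classical.

**Example 1.2** If the data are analytic on an interval, $A''(t)\succ0$, $b''(t)<0$, and the Slater condition holds, then one parameter suffices for every $n$.

**Example 1.3** Take $A(t)=-\operatorname{diag}(1,t,\dots,t^{n-1})$ and $b(t)=-e^t$. This gives the one-sided approximation constraint

$$X_{11}+tX_{22}+\dots+t^{n-1}X_{nn}\le e^t,\qquad t\in[0,1].$$

Here the dual needs exactly $\lfloor n/2\rfloor$ parameters.

Duffin, Jeroslow and Karlovitz [6] characterized the linear semi-infinite systems that have strong duality for every cost. Li, Yang and Teo [11] treated (SDSIP), and Pataki [13] treated semi-definite systems. These papers ask whether the cone attached to the dual problem is closed. We ask how that cone can be described. Classes of programs defined by lifts over self-dual cones are closed under duality; see Chua and Tunçel [3]. To our knowledge, the question has not been considered for (SDSIP).

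The closest work is that of Scheiderer. He proved that the closed convex hull of a semialgebraic curve is a projection of a spectrahedron [15], and bounded the block size required [17]. For non-polynomial data, Papp [12] constructed semidefinite approximations by interpolation. Fawzi [7], Averkov [1] and Saunderson [14] used neighborliness to exclude lifts over products of cones with short chains of faces. Those obstructions do not apply when a semidefinite block of arbitrary size is available.

We assume analytic data and the Slater condition, and consider definable reformulations. First, we construct exact reformulations with $\lfloor\min\{\mu,N\}/2\rfloor$ parameters. Next, we introduce a Slater condition of order $k$. Under it, fewer than $k$ parameters suffice only if the constraint curve is algebraic. This is a converse to the theorem of [15]. Finally, we show that the two bounds agree for generic non-algebraic data. The lower bounds use the factorization of slack functions through a lift [8], the neighborliness idea of [1, 7, 14], and the idea of examining a section of a lift at a general point [16].

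Section 2 contains the definitions. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 gives the exact number for generic systems and for extended Chebyshev systems.

## 2 The Parameter Number of (DSDSIP)

Throughout, $B$ is a nondegenerate compact interval, and $A$ and $b$ are real analytic near $B$. Give $\mathcal S=S^n\times R$ the product inner product, also written $\bullet$. Following [11], put

$$\tilde A(t)=(A(t),-b(t)),\qquad \tilde W=\{\tilde A(t)\mid t\in B\},\qquad \tilde K=\{(X,x)\mid X\succeq0,\ x\ge0\},$$

$$D=\operatorname{cone}(\tilde W)+\tilde K.$$

Then $(C,-\delta)\in D$ if and only if (2) has a feasible solution of value at least $\delta$. Thus $D$ describes the dual problem for all costs.

Unless stated otherwise, we assume the Slater condition: some $X_0\succeq0$ satisfies $A(t)\bullet X_0>b(t)$ on $B$. By compactness we may take $X_0\succ0$. Then $\operatorname{cone}(\tilde W)$ and $D$ are generated by compact subsets of an open half-space, so both are closed (cf. [11, Lemma 5.1]).

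The *slack function* of $\tilde X\in\mathcal S$ is $f_{\tilde X}(t)=\tilde A(t)\bullet\tilde X$. These functions form a space $V$ dual to $\operatorname{span}\tilde W$, of dimension $d\le N+1$. Put

$$F=D^*=\{\tilde X\in\tilde K\mid f_{\tilde X}\ge0\text{ on }B\},\qquad P=\operatorname{cl}\{f_{\tilde X}\mid \tilde X\in F\}.$$

Equivalently, $P$ is the closed cone generated by the functions $A(t)\bullet X-b(t)$ with $X$ feasible in (1). The *order of contact* $\mu$ is the largest order of a zero in $B$ of a nonzero $f\in P$, with $\mu=0$ if there are no zeros. It is finite by analyticity and compactness.

Fix an o-minimal expansion of the real field that contains the restricted analytic functions. "Definable" refers to this structure. One choice is $R_{\mathrm{an,exp}}$ [5], which also contains $\exp$, $\log$ and all real powers. We use definable choice, $C^1$ cell decomposition and the fibre dimension formula. We also use that closures and definable images do not increase dimension. See [4].

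**Definition 2.1** *A $p$-parameter lift of a convex cone $M$ is a representation*

$$M=\pi(Q),\qquad Q=\{u\in R^r\mid L(u)\succeq0,\ \ g_\sigma(u)\ge0\ \ (\sigma\in\Sigma)\}.\tag{3}$$

*Here $\pi$ is linear, $L$ is a linear map into symmetric matrices, and $(g_\sigma)$ is a definable family of linear forms with $\dim\Sigma\le p$. In a matrix lift, the $g_\sigma$ may take values in symmetric matrices of a fixed order, and the constraints are $g_\sigma(u)\succeq0$. The least $p$ is denoted by $p(M)$ for lifts and by $p_{\rm mat}(M)$ for matrix lifts.*

Clearly $p_{\rm mat}\le p$. The cones with $p$-parameter lifts are closed under finite sums, linear images and linear preimages. To see this, take products of lifts and absorb linear equations into $L$.

**Remark 2.1** Write $u=u^+-u^-$ and use $\operatorname{diag}(u^+,u^-,L(u))$ as the matrix variable. A one-parameter lift then becomes a system of the form (1) with definable data. So $p(D)\le1$ says that the dual is the (SDSIP)

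$$\sup\{\delta\mid u\in Q,\ \pi(u)=(C,-\delta)\},$$

in which $C$ enters only the right-hand side. Constant terms in (3) would add nothing, because a lift of a closed cone can be homogenized.

**Remark 2.2** Some restriction such as definability is necessary. Every closed convex cone is cut out by countably many linear inequalities. Multiplying these by small bump functions with disjoint supports and adding them gives a one-parameter $C^\infty$ system.

**Definition 2.2** *Let $Y$ be the real Zariski closure of $\{\lambda\tilde A(t)\mid\lambda\in R,\ t\in B\}$. The system is algebraic if $\dim Y\le2$, and transcendental otherwise.*

If all entries of $\tilde A$ are algebraic functions of $t$, the system is algebraic. By analyticity, $Y$ is irreducible. Let $T(t)$ be its Zariski tangent space at $\tilde A(t)$; see [2]. Then

$$\tilde A(t),\tilde A'(t)\in T(t)\subset\operatorname{span}\tilde W,\qquad \dim T(t)\ge\dim Y.$$

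**Definition 2.3** *The Slater condition of order $k$, denoted $(S_k)$, holds at $(t_0,\tilde X_0)\in B\times\operatorname{int}\tilde K$ if $\tilde A(t_0),\dots,\tilde A^{(2k-1)}(t_0)$ are linearly independent and*

$$f_{\tilde X_0}(t)=(t-t_0)^{2k}g(t),$$

*where $g$ is continuous and positive on $B$.*

Thus $(S_0)$ is the usual Slater condition.

## 3 Construction of Lifts

We begin with the algebraic case, which is a direct consequence of Scheiderer's theorem.

**Proposition 3.1** *If the system is algebraic, then $p(D)=0$.*

**Proof.** Let $\tilde X_0$ satisfy $(S_0)$. The points $\tilde A(t)/f_{\tilde X_0}(t)$ form a compact connected subset of an algebraic set of dimension at most one. Such a subset is semialgebraic. By [15], its convex hull is a projection of a spectrahedron. Since the hull is compact, homogenization gives a lift of $\operatorname{cone}(\tilde W)$ without parameters. Now add $\tilde K$. $\square$

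For general data, fix a basis $U_1,\dots,U_d$ of $\operatorname{span}\tilde W$ and write $\tilde A(t)=\sum c_i(t)U_i$. For $f=\sum f_ic_i\in V$, put $\|f\|=\sum|f_i|$.

**Lemma 3.1** *Let $k=\lfloor\mu/2\rfloor$. Then $B$ is a finite union of intervals $J=[\alpha,\beta]$, each with the following property. There is $\gamma>0$ such that, for every $f\in P$, some $\sigma\in J^k$ satisfies*

$$f\ge\gamma\|f\|\,\omega_\sigma\ \text{ on }J,\qquad \omega_\sigma(t)=\big((t-\alpha)(\beta-t)\big)^{\mu}\prod_{i=1}^k(t-\sigma_i)^2.\tag{4}$$

**Proof.** It suffices to consider the compact set $P_1=\{f\in P\mid\|f\|=1\}$. Choose $\delta\in(0,1]$ so that all functions of $V$ are holomorphic within distance $3\delta$ of $B$. After decreasing $\delta$, no $f\in P_1$ has more than $\mu$ zeros, counted with multiplicity, in a closed disc of radius $\delta$ centred in $B$. Otherwise, by Hurwitz's theorem, a limit function in $P_1$ would have a zero of order greater than $\mu$.

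Divide $B$ into intervals $J$ of length at most $\delta$. Let $\Delta$ be the closed disc of radius $\delta$ about the midpoint of $J$. Let $q_f$ be the monic real polynomial whose roots are the zeros of $f$ in $\Delta$. We claim that $|f/q_f|\ge\gamma>0$ on $J$, uniformly for $f\in P_1$.

Suppose not. Then there are $f_j\to f$ in $P_1$ and $t_j\to t$ in $J$ with $(f_j/q_{f_j})(t_j)\to0$. We may assume that the $q_{f_j}$ have a fixed degree and converge. The functions $f_j/q_{f_j}$ converge uniformly on the concentric circle of radius $2\delta$, and hence inside it. Their limit is not identically zero, and it vanishes at $t\in\operatorname{int}\Delta$. But they have no zeros in $\Delta$. This contradicts Hurwitz's theorem and proves the claim.

Since $f\ge0$, the roots of $q_f$ in $(\alpha,\beta)$ have even multiplicity. These roots and the nonreal roots form at most $k$ pairs $z,\bar z$. On $J$, each pair contributes $|t-z|^2\ge(t-\sigma_i)^2$, where $\sigma_i$ is the point of $J$ nearest to $\operatorname{Re}z$. Each remaining root contributes at least $(t-\alpha)(\beta-t)$ in absolute value. All factors of $\omega_\sigma$ lie in $[0,1]$, so missing factors may be inserted. This gives (4). $\square$

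**Theorem 3.1** *We have $p(D)\le\lfloor\mu/2\rfloor$. The lift can be chosen with analytic data on a finite union of compact cubes of that dimension.*

**Proof.** Fix $J$ and $\gamma$ as in Lemma 3.1. Put $\varepsilon=\gamma/2$ and $\nu=\deg\omega_\sigma=2\mu+2k$. By the Weierstrass approximation theorem, there are polynomials $a_i$ with $|(c_i-a_i)^{(\nu)}|\le\varepsilon$ on $J$.

Let $h_{i,\sigma}$ be $a_i$ plus the Hermite interpolant of $c_i-a_i$ at the roots of $\omega_\sigma$. When $\nu=0$, take $h_{i,\sigma}=a_i$. The remainder formula gives

$$|c_i-h_{i,\sigma}|\le\varepsilon\,\omega_\sigma\quad\text{on }J.\tag{5}$$

By Newton's formula, the coefficients of $h_{i,\sigma}$ are analytic in $\sigma\in J^k$. Choose $m\ge1$ so that all $h_{i,\sigma}$ and $\omega_\sigma$ have degree at most $2m$.

Let $M_J$ be the cone of functionals on polynomials of degree at most $2m$ generated by evaluations at points of $J$. By the classical solution of the truncated moment problem [10], $\lambda\in M_J$ if and only if

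$$\big(\lambda(t^{i+j})\big)_{i,j=0}^{m}\succeq0,\qquad \big(\lambda((t-\alpha)(\beta-t)t^{i+j})\big)_{i,j=0}^{m-1}\succeq0.$$

Let $D_J$ consist of the points $\sum x_iU_i$ for which some $\lambda\in M_J$ satisfies

$$|x_i-\lambda(h_{i,\sigma})|\le\varepsilon\,\lambda(\omega_\sigma),\qquad i=1,\dots,d,\quad\sigma\in J^k.\tag{6}$$

This defines $D_J$ by a $k$-parameter lift. By (5), $\tilde A(t)\in D_J$ for $t\in J$.

We show that $D_J\subset D$. Let $\tilde X\in F$ and $f=f_{\tilde X}$, so that $f_i=U_i\bullet\tilde X$. Take $\sigma$ from (4). By (5),

$$h:=\sum f_ih_{i,\sigma}-\varepsilon\|f\|\omega_\sigma\ \ge\ f-2\varepsilon\|f\|\omega_\sigma\ \ge\ 0\quad\text{on }J.$$

Hence (6) implies

$$\Big(\sum x_iU_i\Big)\bullet\tilde X=\sum f_ix_i\ge\lambda(h)\ge0.$$

Thus $D_J\subset F^*=D$, and therefore $D=\tilde K+\sum_JD_J$. $\square$

**Theorem 3.2** *We have $p(D)\le\lfloor(d-1)/2\rfloor\le\lfloor N/2\rfloor$.*

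**Proof.** The nonnegative functions in $V$ form a closed pointed cone. Let $\Gamma$ be the definable set of generators of its extreme rays that have Euclidean norm one. Since $\operatorname{cone}(\tilde W)$ is closed, it is cut out of $\operatorname{span}\tilde W$ by the inequalities belonging to $\Gamma$. Hence $p(D)\le e:=\dim\Gamma$. It remains to show that $2e+1\le d$, and we may assume $e\ge1$.

Take a $C^1$ cell $\Omega\subset\Gamma$ of dimension $e$ on which the number and orders of the zeros are constant and their positions $z_j(f)$ are $C^1$. If $f,g\in\Omega$ have the same zeros, then $g/f$ is bounded, and extremality gives $g=f$ (cf. [17, Proposition 4.3]).

Thus $f\mapsto(z_j(f))_j$ is injective, so it has rank $e$ somewhere. There, $e$ of the zeros, say $z_1,\dots,z_e$, are local coordinates. Since $e<d$ and $\tilde A$ is analytic, we can choose $f$ so that these zeros are interior to $B$ and $\tilde A(z_1),\dots,\tilde A(z_e)$ are independent.

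Differentiate $f(z_j(f))=0$ in a direction $g$ tangent to $\Omega$. As $f'(z_j)=0$, we get $g(z_j)=0$ for $j\le e$. So the span of $f$ and the tangent space, which has dimension $e+1$, annihilates $e$ independent vectors. Hence $2e+1\le d$. $\square$

**Corollary 3.1** *If $\mu\le3$ or $n\le2$, then $p(D)\le1$.*

**Example 1.2 (continued)** Every nonzero $\tilde X\in\tilde K$ has $f''_{\tilde X}>0$. So the map $\tilde X\mapsto f_{\tilde X}$ vanishes at no nonzero point of $F$, and the image of $F$ is closed. Therefore $\mu\le2$ and $p(D)\le1$.

## 4 Transcendental Systems

We first split a zero of order $2k$ into $k$ double zeros. For $s\in B^k$, put $w_s(t)=\prod_i(t-s_i)$. Let $H_s$ be the subspace of those $\tilde X\in\mathcal S$ for which $f_{\tilde X}/w_s^2$ is analytic. Define

$$H_s^+=\{\tilde X\in H_s\cap\operatorname{int}\tilde K\mid f_{\tilde X}/w_s^2>0\text{ on }B\}.$$

This set is open in $H_s$ and is contained in $F$.

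**Lemma 4.1** *Suppose that $k\ge1$ and $(S_k)$ holds at $(t_0,\tilde X_0)$. Then $d\ge2k+1$. Moreover, there are an interval $I$, which is a neighbourhood of $t_0$ in $B$, and a continuous map $s\mapsto\tilde X_s\in H_s^+$ on $I^k$ with $\tilde X_{(t_0,\dots,t_0)}=\tilde X_0$.*

**Proof.** The vector $\tilde X_0$ is orthogonal to $\tilde A^{(j)}(t_0)$ for $j<2k$, but not for $j=2k$. Hence $d\ge2k+1$.

Put $z=(s_1,s_1,\dots,s_k,s_k)$. The space $H_s$ is the orthogonal complement of the divided differences $\tilde A[z_1,\dots,z_j]$, $1\le j\le2k$. These are continuous in $s$ and independent near $(t_0,\dots,t_0)$. So the orthogonal projection $\tilde X_s$ of $\tilde X_0$ onto $H_s$ is continuous there. Newton's formula gives

$$f_{\tilde X_s}(t)/w_s(t)^2=\tilde A[z_1,\dots,z_{2k},t]\bullet\tilde X_s.$$

The right side is continuous in $(s,t)$ and positive on $B$ when $s=(t_0,\dots,t_0)$. It remains positive for nearby $s$. $\square$

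The next lemma is the main obstruction. A lift with fewer than $k$ parameters forces supporting hyperplanes with $k$ general contacts to be tangent to the Zariski closure of the curve. For a matrix lift, this holds in the limit as the contacts merge.

**Lemma 4.2** *Suppose that $D$ has a $p$-parameter matrix lift, that $k>p$, and that $I\subset B$ is a nondegenerate interval. Then there are an open interval $J\subset I$ and a definable set $\Xi\subset J^k$ with $\dim\Xi<k$ such that the following hold.*

*(i) Suppose that the $g_\sigma$ are scalar. If $s\in J^k\setminus\Xi$ and $\tilde X\in F\cap H_s$, then $\tilde X\perp T(s_1)$.*

*(ii) Suppose that $s^{(l)}\in J^k\setminus\Xi$ tend to $(t,\dots,t)$ with $t\in J$, and that $\tilde X_l\in F\cap H_{s^{(l)}}$ tend to $\tilde X$. Then $\tilde X\perp T(t)$.*

**Proof.** *Step 1: lifting the curve.* By definable choice, there is a definable map $t\mapsto u(t)\in Q$ with $\pi(u(t))=\tilde A(t)$. It is continuous on some open subinterval of $I$.

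For each open interval $J$ within that subinterval, consider the homogeneous ideal of polynomials vanishing on $\{\lambda u(t)\mid\lambda\in R,\ t\in J\}$. By the Noetherian property, we can choose $J$ so that this ideal is maximal among these ideals. It is then unchanged when $J$ shrinks. Let $\hat Y$ be its zero set. An infinite definable subset of $J$ contains an interval, so we have:

(a) A homogeneous polynomial that is not identically zero on $\hat Y$ vanishes at $u(t)$ for only finitely many $t\in J$.

By (a), $\hat Y$ is irreducible. Since $\tilde A$ is analytic, $\pi(\hat Y)$ is a Zariski dense subset of $Y$. We apply generic smoothness in characteristic zero. Outside a proper algebraic subset, $\hat Y$ is nonsingular and $\pi$ maps its tangent space onto that of $Y$. The set of points where this fails is invariant under nonzero scaling, so the algebraic subset may be taken to be a cone. By (a), we can shrink $J$ to obtain:

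(b) For $t\in J$, the set $\hat Y$ is a manifold near $u(t)$. Its tangent space $\hat T(t)$ there depends continuously on $t$, and $\pi(\hat T(t))=T(t)$.

Replace $R^r$ by $\operatorname{span}\hat Y=\operatorname{span}u(J)$, and replace $Q$ by its intersection with this space. Then $Q$ has nonempty interior, and still $\pi(Q)\subset D$.

*Step 2: the exceptional set.* Let $G$ be any of the maps $L,g_\sigma$, discarding those that are now zero. Let $\rho\ge1$ be the largest rank of $G$ on $\hat Y$. Let $q_G(u)$ be the sum of the principal minors of $G(u)$ of order $\rho$.

By (a), the rank $\rho$ is attained at some $u(t)$. There $G\succeq0$, so $q_G>0$. Wherever $q_G\ne0$ on $\hat Y$, the rank of $G$ is exactly $\rho$. A continuous symmetric matrix of constant rank on a connected set has constant inertia. Therefore:

(c) If $U\subset\hat Y$ is connected, contains some $u(t)$, and contains no zero of $q_G$, then $G\succeq0$ on $U$.

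The restrictions of the $q_G$ to $\hat Y$ lie in a finite-dimensional space of functions. Fix a Euclidean norm on that space, and let $\mathcal Q$ be the closure of the set of all $q_G/\|q_G\|$. It is compact and definable, with $\dim\mathcal Q\le p$. Its members are nonzero restrictions of homogeneous polynomials.

If $L$ was not discarded, shrink $J$ so that $q_L(u(t))\ne0$ on $J$. Put

$$\Xi=\{s\in J^k\mid\text{some }q\in\mathcal Q\text{ vanishes at all of }u(s_1),\dots,u(s_k)\}.$$

By (a), each $q$ accounts for finitely many $s$. Hence $\dim\Xi\le p<k$.

*Step 3: decomposition of a slack.* Let $\mathcal N$ be the closure of the set of linear forms $u\mapsto a^TG(u)a$ that have norm one, where $a$ ranges over real vectors. These forms define $Q$, so $Q^*=\operatorname{cl}\operatorname{cone}\mathcal N$. The set $\mathcal N$ is compact, and its members are positive at an interior point of $Q$. Thus $Q^*=\operatorname{cone}\mathcal N$.

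Let $s\in J^k\setminus\Xi$ and $\tilde X\in F\cap H_s$. The form $\ell(u)=\pi(u)\bullet\tilde X$ belongs to $Q^*$. So it is a finite positive combination of forms $\ell_j\in\mathcal N$. Since $\ell$ vanishes at every $u(s_i)$, so does each $\ell_j$.

Fix $j$ and write $\ell_j=\lim_m a_m^TG_m(\cdot)a_m$. Passing to a subsequence, let $q_{G_m}/\|q_{G_m}\|\to q\in\mathcal Q$. We claim that

$$q(u(s_i))\ne0\quad\Longrightarrow\quad\ell_j=0\text{ on }\hat T(s_i).\tag{7}$$

Indeed, choose a compact connected neighbourhood $U$ of $u(s_i)$ in $\hat Y$ on which $q$ has no zero. For large $m$, the polynomial $q_{G_m}$ has no zero on $U$. By (c), $G_m\succeq0$ on $U$, and hence $\ell_j\ge0$ on $U$. Thus $u(s_i)$ is a local minimum of $\ell_j$ on the manifold $\hat Y$. This proves (7).

*Step 4: proof of (i).* We may assume that either every $G_m$ is one of the $g_\sigma$, or every $G_m$ is $L$. In the first case $q_{G_m}=G_m$, so $q$ is a multiple of $\ell_j$. It then vanishes at every $u(s_i)$, contrary to $s\notin\Xi$.

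So $q$ is a nonzero multiple of $q_L$, and (7) applies with $i=1$. This holds for every $j$. Hence $\ell=0$ on $\hat T(s_1)$, and (b) gives (i).

*Step 5: proof of (ii).* Since $s\notin\Xi$, each $\ell_j$ satisfies the hypothesis of (7) for at least one $i$. Apply this to $s^{(l)}$ and $\tilde X_l$, and group the terms by such an index $i$. We obtain

$$\pi(\cdot)\bullet\tilde X_l=\sum_{i=1}^k\phi_{i,l},\qquad \phi_{i,l}\in Q^*,\qquad\phi_{i,l}=0\text{ on }\hat T(s_i^{(l)}).$$

Evaluation at an interior point of $Q$ shows that the $\phi_{i,l}$ are bounded. Along a subsequence they converge, and by (b) every limit vanishes on $\hat T(t)$. Their sum is $\pi(\cdot)\bullet\tilde X$. Hence $\tilde X\perp T(t)$. $\square$

**Theorem 4.1** *Suppose that $(S_k)$ holds with $k\ge1$. Then $p(D)<k$ if and only if the system is algebraic, and in that case $p(D)=0$.*

**Proof.** By Proposition 3.1, it suffices to exclude a transcendental system with $p(D)<k$. Take $I$ from Lemma 4.1, and $J,\Xi$ from Lemma 4.2.

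Let $s\in J^k\setminus\Xi$ have distinct coordinates. The set $H_s^+$ is nonempty and open in $H_s$, so it spans $H_s$. By Lemma 4.2(i),

$$T(s_1)\subset H_s^\perp=\operatorname{span}\{\tilde A(s_i),\tilde A'(s_i)\mid 1\le i\le k\}.\tag{8}$$

Choose $s_1\in J$ so that $\tilde A(s_1),\tilde A'(s_1)$ are independent and the fibre of $\Xi$ over $s_1$ has dimension less than $k-1$. For $k=1$, this means that the fibre is empty. Only finitely many $s_1$ are excluded. Since $\dim T(s_1)\ge3$, there is $v\in T(s_1)$ independent of these two vectors. If $k=1$, this already contradicts (8).

For $k>1$, let $\bar A(t)$ be the image of $\tilde A(t)$ in the quotient of $\operatorname{span}\tilde W$ by the span of $\tilde A(s_1),\tilde A'(s_1),v$. This analytic curve spans a space of dimension $d-3\ge2k-2$. Its Wronskian is not identically zero. So its derivatives of orders $0,\dots,2k-3$ are independent at some point of $J$.

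By continuity of divided differences, the vectors $\bar A(s_i),\bar A'(s_i)$, $2\le i\le k$, are independent for all distinct $s_2,\dots,s_k$ near that point. Choose them different from $s_1$ and with $s\notin\Xi$. Then $v$ is not in the span in (8), which is a contradiction. $\square$

**Theorem 4.2** *Suppose that $(S_k)$ holds with $k\ge1$. Let $v:B\to\mathcal S$ be analytic, with $v(t)\in T(t)$ for all $t$. If $v,\tilde A,\dots,\tilde A^{(2k-1)}$ are independent at some point of $B$, then $p_{\rm mat}(D)\ge k$.*

**Proof.** Suppose that $p_{\rm mat}(D)<k$, and take $I,J,\Xi$ from Lemmas 4.1 and 4.2. By analyticity, the stated vectors are independent at some $t\in J$. Put $\bar s=(t,\dots,t)$. Then $v(t)\notin H_{\bar s}^\perp$. Since $H^+_{\bar s}$ is nonempty and open in $H_{\bar s}$, it contains some $\tilde X$ with $\tilde X\bullet v(t)\ne0$.

Condition $(S_k)$ holds at $(t,\tilde X)$. Choose $s^{(l)}\to\bar s$ outside $\Xi$. Lemma 4.1, applied at $(t,\tilde X)$, gives $\tilde X_l\in H^+_{s^{(l)}}$ tending to $\tilde X$. By Lemma 4.2(ii), $\tilde X\perp T(t)$. This is a contradiction. $\square$

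**Remark 4.1** Tangent fields $v$ come from derivations. Let $\partial$ be a derivation over $R(t)$ of the field generated by $t$ and the entries of $\tilde A$. After multiplying $\partial$ by a common denominator, $v=\partial\tilde A$ is analytic. If a polynomial $q$ vanishes on $Y$, then applying $\partial$ to $q(\tilde A)=0$ gives $\nabla q(\tilde A)\bullet v=0$. Thus $v(t)\in T(t)$ for all $t$. A nonzero derivation exists whenever some entry of $\tilde A$ is not algebraic over $R(t)$.

The following examples illustrate these theorems.

**Example 1.3 (continued)** Here $d=n+1$, and $X=0$ is a Slater point. Let $k=\lfloor n/2\rfloor$. Take $X_0=\operatorname{diag}(1/0!,\dots,1/(n-1)!)$, with the last entry halved if $n$ is odd. The Taylor series of $e^t$ shows that $(S_k)$ holds at $(0,(X_0,1))$.

The derivation with $\partial e^t=1$ gives $v=(0,1)$, which is independent of $\tilde A(0),\dots,\tilde A^{(n-1)}(0)$. By Theorems 3.2 and 4.2,

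$$p(D)=p_{\rm mat}(D)=\lfloor n/2\rfloor.$$

**Example 4.1** Let $n=3$ and consider

$$X_{11}+tX_{22}+t^2X_{33}+t^3X_{12}\le e^t,\qquad t\in[0,1].$$

Then $d=5$. Let $X_0$ have diagonal $(1,1,1/2)$, entries $1/6$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. It is positive definite, and $(S_2)$ holds at $(0,(X_0,1))$. As above, $p(D)=p_{\rm mat}(D)=2$. By Corollary 3.1, three is the smallest matrix order for which the dual can fail to be an (SDSIP) under our assumptions.

## 5 The Generic Case for (SDSIP)

We now show that the upper and lower bounds agree for almost all perturbations. For $E=(E_0,\dots,E_{2N+1})\in\mathcal S^{2N+2}$, put

$$\tilde A_E(t)=\tilde A(t)+\sum_{j=0}^{2N+1}t^jE_j.$$

In Lemma 5.1, Theorem 5.1 and Corollary 5.1, the symbols $D,F,\mu,f_{\tilde X}$ refer to the perturbed system. The unperturbed system need not have a Slater point.

**Lemma 5.1** *For Lebesgue almost every $E$, if the perturbed system satisfies the Slater condition, then it satisfies $(S_k)$ with $k=\lfloor\min\{\mu,N\}/2\rfloor$.*

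**Proof.** We first exclude two null sets of perturbations.

For fixed $t$, the affine map $E\mapsto(\tilde A_E(t),\dots,\tilde A_E^{(N-1)}(t))$ is onto. Dependent $N$-tuples in a space of dimension $N+1$ form a set of codimension two, while $t$ has only one dimension. So, for almost every $E$,

$$\tilde A_E(t),\dots,\tilde A_E^{(N-1)}(t)\ \text{ are independent for every }t\in B.\tag{9}$$

Next, divide $\tilde K\setminus\{0\}$ into manifolds $\mathcal X$ according to the rank of $X$ and whether $x=0$. A *pattern* consists of one such $\mathcal X$, distinct indices $t_1,\dots,t_l$, and orders $m_j\ge1$ with $\sum m_j\le2N+2$. Each index is either a fixed endpoint of $B$ or a variable interior point. There are finitely many patterns. For each, define

$$\Phi_E(\tilde X,t_1,\dots,t_l)=\big(f_{\tilde X}^{(i)}(t_j)\big)_{1\le j\le l,\ 0\le i<m_j},\qquad\tilde X\in\mathcal X.$$

Since $\tilde X\ne0$, varying $E$ adds an arbitrary polynomial of degree at most $2N+1$ to $f_{\tilde X}$. By Hermite interpolation, $\Phi$ is a submersion in $E$. The parametric transversality theorem [9] shows that, for almost every $E$, zero is a regular value of every $\Phi_E$.

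Fix such an $E$ for which (9) and the Slater condition hold. We may assume $k\ge1$.

The zero set of $\Phi_E$ is invariant under positive scaling of $\tilde X$. If it is nonempty, it therefore has dimension at least one. With $\iota$ the number of interior indices, this gives

$$\sum m_j\le N+\iota.\tag{10}$$

In particular, $\sum m_j\le2N$ if all interior orders are even.

Let $\tilde X\in F\setminus\{0\}$. Suppose that $f_{\tilde X}$ vanished identically or had more than $2N$ zeros with multiplicity. Taking interior zeros two at a time, we could select a pattern with even interior orders and total order $2N+1$ or $2N+2$. This is impossible.

Hence the map $\tilde X\mapsto f_{\tilde X}$ vanishes at no nonzero point of $F$, and the image of $F$ is closed. So $\mu$ is attained by some $\tilde X\in F$ at a zero $t_1$. Applying (10) to this zero alone gives $\mu\le N+1$. Equality is possible only if $t_1$ is interior, and then $\mu$ is even.

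We now move $\tilde X$ into $\operatorname{int}\tilde K$ and remove the other zeros. Use the pattern formed by all zeros $t_1,\dots,t_l$ of $f_{\tilde X}$, with their exact orders. Let $\tilde I=(I_n,1)$. By regularity and the implicit function theorem, for small $\eta>0$ there are $\tilde X_\eta\in\mathcal X$ and indices $t_{j,\eta}$, tending to $\tilde X$ and $t_j$, such that $f_\eta=f_{\tilde X_\eta+\eta\tilde I}$ satisfies

$$f_\eta(t_{1,\eta})=0,\qquad f_\eta(t_{j,\eta})=\eta\ \ (j\ge2),\qquad f_\eta^{(i)}(t_{j,\eta})=0\ \ (1\le i<m_j).$$

On a fixed small neighbourhood of $t_j$ in $B$, the derivative $f_\eta^{(m_j)}$ has the sign of $f_{\tilde X}^{(m_j)}(t_j)$. By Taylor's formula, $f_\eta(t)-f_\eta(t_{j,\eta})$ equals $|t-t_{j,\eta}|^{m_j}$ times a positive function there. Outside these neighbourhoods, $f_\eta>0$ by uniform convergence. We have thus found $\tilde X_1\in\operatorname{int}\tilde K$ whose slack is nonnegative and has exactly one zero $t_0$, of order $\mu$.

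If $\mu=2k$, then $(S_k)$ follows from (9).

If $\mu>2k$, then $2k\le N-1$. Indeed, $2k=N$ would force $\mu=N+1$ to be odd. By (9), there is $\tilde H\in\mathcal S$ with $f_{\tilde H}=(t-t_0)^{2k}h(t)$ and $h(t_0)=1$. The function $f_{\tilde X_1}/(t-t_0)^{2k}$ is nonnegative and vanishes only at $t_0$. Adding $\theta h$ makes it positive on $B$ for small $\theta>0$. Hence $(S_k)$ holds at $(t_0,\tilde X_1+\theta\tilde H)$. $\square$

**Theorem 5.1** *Suppose that some entry of the analytic map $\tilde A$ is not an algebraic function of $t$. For almost every $E$, if the perturbed system satisfies the Slater condition, then*

$$p(D)=p_{\rm mat}(D)=\left\lfloor\frac{\min\{\mu,N\}}2\right\rfloor.$$

**Proof.** Let $k$ denote the right side. Theorems 3.1 and 3.2 give $p_{\rm mat}(D)\le p(D)\le k$. This settles the case $k=0$.

Take a nonzero derivation $\partial$ as in Remark 4.1, with $v=\partial\tilde A$ analytic. Since $\partial$ annihilates polynomials in $t$, we have $\partial\tilde A_E=v$. So $v$ is a tangent field for every perturbed system.

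Fix $t_*\in B$ with $v(t_*)\ne0$. For almost every $E$, the vectors $v(t_*),\tilde A_E(t_*),\dots,\tilde A_E^{(N-1)}(t_*)$ are independent. Since $2k\le N$, Lemma 5.1 and Theorem 4.2 give $p_{\rm mat}(D)\ge k$. $\square$

**Corollary 5.1** *Let $n\ge3$, and let $\tilde A$ be as in Theorem 5.1. For almost every $E$ for which the Slater condition holds, (DSDSIP) can be rewritten as an (SDSIP) in the sense of Remark 2.1 if and only if $\mu\le3$.*

We finish with a case from linear semi-infinite programming in which no perturbation is needed. Analytic functions $c_1,\dots,c_d$ form an *extended Chebyshev system* on $B$ if every nontrivial linear combination has at most $d-1$ zeros in $B$, counted with multiplicity.

**Theorem 5.2** *Let $c=(c_1,\dots,c_d)$ be an analytic extended Chebyshev system on $B$, and let $M=\operatorname{cone}(c(B))$. If the Zariski closure of $\{\lambda c(t)\mid\lambda\in R,\ t\in B\}$ has dimension at most two, then $p(M)=0$. Otherwise $p(M)=\lfloor(d-1)/2\rfloor$.*

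**Proof.** Take $A(t)=\operatorname{diag}(c(t),-c(t))$ and $b=0$. Then $D$ is the sum of $\tilde K$ and a linear image of $M$, while

$$M=\{x\mid(\operatorname{diag}(x,-x),0)\in D\}.$$

Hence $p(M)=p(D)$. Also, every linear combination of the $c_i$ is the slack of a point of $\operatorname{int}\tilde K$.

The Wronskian of $c$ has no zero. So, for each $j<d$, some combination $\psi_j$ has Taylor expansion beginning with $(t-t_0)^j$ at the left endpoint $t_0$. The function $\psi_{d-1}$ has no other zero in $B$.

For $2k\le d-1$ and small $\theta>0$, the slack $\psi_{d-1}+\theta\psi_{2k}$ therefore verifies $(S_k)$. Taking $k=0$ gives the Slater condition. Taking $k=\lfloor(d-1)/2\rfloor$, we conclude by Proposition 3.1 and Theorems 3.2 and 4.1. $\square$

**Remark 5.1** For an arbitrary transcendental system with a Slater point, we have proved

$$\max\{k\mid(S_k)\text{ holds}\}\ \le\ p(D)\ \le\ \lfloor\min\{\mu,d-1\}/2\rfloor.$$

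We do not determine $p(D)$ for the degenerate systems in which these bounds differ.
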